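# Global stabilization of DC microgrids with current-limited constant power loads under distributed control, and its price in sharing accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the sources of a DC microgrid can share constant power loads (CPLs) when one controller must be globally stable on every network. Converters are ideal, and each load draws constant power above a voltage $V$ and constant current below it. For resistive lines, a distributed controller is given that regulates a mean of the source voltages and converges from every initial state with voltages below $2V$. This holds for all topologies, loads, positive gains and constant delays. A variant covers inductive lines under local capacitor and gain bounds, with approximate voltage recovery. If exact power sharing is feasible in the band $[V,(1+\delta)V]$ with $\delta\le1/8$, a suitable reference voltage gives a sharing error of at most $13\delta^2$. Conversely, consider any controller, even a centralized one, that sees only its terminals and has on every network a unique steady state, continuous in the loads. With two equally rated sources kept in $[V,3V/2]$, its worst-case error exceeds $\delta^2/(1+5\delta^2)$.

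## 1. Introduction

A DC microgrid should divide the load among its distributed generators (DGs), recover its voltage and remain stable. Consensus control meets the first two objectives over a sparse communication network (Nasirian et al., 2014). The third is threatened by CPLs, whose incremental resistance is negative.

Liu et al. (2017) analyzed this conflict for parallel DGs feeding one CPL. They proved small-signal stability under bounds on the load, the gain ratio and a common delay. They left open the conservativeness of these bounds and the synthesis of a globally stabilizing control.

For meshed networks, global results with sharing are available for constant-impedance and constant-current loads (Trip et al., 2019; Skaga et al., 2026). With CPLs, the known guarantees require conditions on the loads or the operating point (De Persis et al., 2018; Nahata et al., 2020; Braitor et al., 2022; Malan et al., 2023). Cucuzzella et al. (2019) admit unknown CPLs, but place a DG at each bus and do not share the load. On the negative side, Chen et al. (2026) show that no smooth controller enforcing an exact dispatch is exponentially stable where the power-flow Jacobian is singular.

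These results do not say how much sharing accuracy must be given up to remove the conditions altogether. This paper answers that question for ideal converters and CPLs that are current-limited below $V$. The idea is to equalize $i_j/(2V-v_j)$ per unit rating, instead of the current or the power. The contributions are as follows.

- A distributed controller with no network or load data is proposed. On every resistive network it converges from all voltages below $2V$, for all positive gains and constant delays (Theorem 1). A variant handles inductive lines under local inequalities (Theorem 2).
- Wherever exact power sharing is feasible in a narrow band above $V$, the controller achieves an error that is quadratic in the width of the band (Theorem 3).
- Among controllers with a unique and continuous steady state on every network, none that treats two DGs alike shares better between them (Theorem 4). Without the symmetry assumption, the quadratic order is still unavoidable for two DGs (Theorem 5).

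Section 2 presents the control framework. Section 3 contains the stability analysis and the lower bounds. Section 4 gives examples, and Section 5 concludes.

## 2. Distributed control framework

### 2.1. Basic model and assumptions

The microgrid is a connected network with buses $1,\dots,N$. Buses $1,\dots,n$ carry DGs with ratings $k_j>0$. For $j>n$ set $k_j=0$ and $i_j=0$. The assumptions are:

1) Converter dynamics and limits are neglected, so DG $j$ can inject any current $i_j$.
2) Bus $j$ carries a load $P_j\ge0$, and not all $P_j$ vanish. The load is a CPL above $V>0$ and is current-limited below $V$.
3) Bus $j$ has a capacitance $C_j>0$, which may be arbitrarily small.
4) Lines are resistive, except in Section 3.2.

The bus voltages satisfy

$$C_j\dot v_j=i_j-(Yv)_j-I_j(v_j),\qquad I_j(v)=\frac{P_j}{\max\{v,V\}}.\tag{1}$$

A global statement needs some current limit, since an ideal CPL started near zero voltage collapses under any bounded supply. Ideal CPLs are treated in Corollary 2.

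With $p_j=v_ji_j$, the *sharing error* is

$$\varepsilon=1-\frac{\min_{j\le n}p_j/k_j}{\max_{j\le n}p_j/k_j}.$$

### 2.2. Graph theory

The matrix $Y$ is the Laplacian of the line conductances, so $(Yv)_j=\sum_lg_{jl}(v_j-v_l)$. Its proper principal submatrices are positive definite and have nonnegative inverses. For $K=\operatorname{diag}\{k_j\}$ and $\alpha>0$, the matrix $Y+\alpha K$ is positive definite and has a positive inverse.

The DGs communicate over an undirected graph with link weights $a_{jl}=a_{lj}>0$ and degrees $d_j=\sum_la_{jl}$. Its connected components are called *groups*. A message from $l$ to $j$ has a constant delay $\tau_{lj}\ge0$. The sum $\sum_{j,l}$ runs over ordered pairs of linked DGs. Messages in transit at $t=0$ are bounded, piecewise continuous functions.

### 2.3. Stabilizing distributed control

Fix $v_{ref}\in(V,2V)$ and define

$$z_j=2V-v_j,\qquad z_{ref}=2V-v_{ref}.$$

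DG $j$ acts as a source $2V$ behind an adjustable conductance $k_j\alpha_j$:

$$i_j=k_j\alpha_jz_j,\tag{2}$$

$$\dot\alpha_j=b_j\Big[k_j(z_j^2-z_{ref}^2)-\sum_la_{jl}(\alpha_j-s_{jl})\Big],\tag{3}$$

$$T\dot s_{jl}=-s_{jl}+\sigma_{lj}(t-\tau_{lj}),\qquad \sigma_{lj}=2\alpha_l-s_{lj}.\tag{4}$$

Here $b_j,T>0$, the state $s_{jl}$ is stored at DG $j$, and $\sigma_{lj}$ is the message from $l$ to $j$.

Droop gains were adapted through consensus by Nasirian et al. (2014). The messages are filtered wave variables (Anderson & Spong, 1989; Hatanaka et al., 2018). The particular choices here are the no-load voltage $2V$ and the pairing of $\alpha_j$ with $z_j^2$.

### 2.4. Steady-state analysis

Since $Yv=-Yz$, a steady state satisfies

$$(Yz)_j+k_j\alpha_jz_j=I_j(2V-z_j),\qquad j=1,\dots,N.\tag{5}$$

**Corollary 1.** In a steady state of (1)–(4), $\alpha_j$ is constant on each group $G$, and

$$\sum_{j\in G}k_j(z_j^2-z_{ref}^2)=0,\tag{6}$$

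$$p_j/k_j=\alpha_j\big[V^2-(v_j-V)^2\big].\tag{7}$$

**Proof.** By (4), $s_{jl}+s_{lj}=2\alpha_l=2\alpha_j$ on every link. Hence $a_{jl}(\alpha_j-s_{jl})$ is antisymmetric, and summing (3) over $G$ gives (6). Multiplying (2) by $v_j$ gives (7). ∎

**Remark:** Equation (6) recovers a weighted mean of the DG voltages. With one group and DG voltages in $[V,(1+\delta)V]$, currents are shared with error at most $\delta$ and powers with error at most $\delta^2$.

## 3. Stability analysis

The analysis rests on two definitions and four lemmas. Inequalities between vectors are componentwise.

**Definition 1.** For $z,w\in(0,\infty)^N$, let

$$F_j(z)=\frac{(Yz)_j-I_j(2V-z_j)}{z_j},\qquad D(z,w)=\sum_j(z_j^2-w_j^2)\big(F_j(z)-F_j(w)\big).$$

For $z\in\mathbb R^N$, let $U(z)=\frac12z^TYz-\sum_j\int_0^{z_j}I_j(2V-y)\,dy$.

**Definition 2.** A general controller is attached to the *terminals* $1,\dots,m$, which are the DG buses and any other buses it monitors. Let $M\subset\mathbb R^m\times\mathbb R^m$ be the set of terminal voltages and injected currents $(u,i)$ at which it can rest. This set does not depend on the network. A *steady state* on a given network is an equilibrium $(v,i)$ of (1) whose terminal values lie in $M$. The controller is *universal* if it has exactly one steady state on every network of Section 2.1, and this state is continuous in $P$.

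Any controller that drives all initial states to one operating point has a unique steady state. Definition 2 assumes nothing about dynamics, smoothness or communication.

**Lemma 1.** $D(z,w)>0$ whenever $z\ne w$.

**Proof.** Let $q(y)=1/(y\max\{2V-y,V\})$. Collecting the terms of each line gives

$$D=\sum_{\text{lines }jl}g_{jl}(z_jw_l-z_lw_j)^2\Big(\frac1{z_jz_l}+\frac1{w_jw_l}\Big)+\sum_jP_j(z_j^2-w_j^2)\big(q(w_j)-q(z_j)\big).$$

The function $1/q$ equals $y(2V-y)$ on $(0,V]$ and $Vy$ afterwards, so $q$ is strictly decreasing. Thus all terms are nonnegative. The first sum vanishes only if $z$ is a multiple of $w$. The second then vanishes only if $z=w$. ∎

The line term is the discrete form of the Picone-type identity used by Brezis and Oswald (1986).

**Lemma 2.** If $F(z)\le F(w)$, then $z\le w$.

**Proof.** Suppose that $\max_lz_l/w_l>1$, and let $j$ attain the maximum. Then $(Yz)_j/z_j\ge(Yw)_j/w_j$ and $-P_jq(z_j)\ge-P_jq(w_j)$. Both must be equalities. Hence $P_j=0$, and every neighbor of $j$ also attains the maximum. By connectedness all loads vanish, a contradiction. ∎

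**Lemma 3.** Equations (5)–(6) have exactly one solution $(z,\alpha)=(w,\alpha^*)$ with $w>0$ and $\alpha^*$ constant on each group. If there is one group, then $\alpha^*>0$, and the controller (2)–(4), operating on $z>0$, is universal.

**Proof.** On the closed set defined by (6), the DG coordinates are bounded. Since $0\le I_j\le P_j/V$, the function $U$ is coercive there. Also $U(|z|)\le U(z)$, so there is a minimizer $w\ge0$. The Lagrange multiplier rule gives (5). If $w_j=0$, then (5) forces $w_l=0$ at all neighbors of $j$. It follows that $w=0$, contrary to (6). Thus $w>0$.

Equation (5) reads $F_j(z)=-k_j\alpha_j$. For a second solution $(z,\alpha)$, (6) gives

$$D(z,w)=-\sum_jk_j(\alpha_j-\alpha_j^*)(z_j^2-w_j^2)=0.$$

Hence $z=w$ and $\alpha=\alpha^*$.

With one group, summing (5) gives $\alpha^*=\sum I_j/\sum k_jw_j>0$. By (5) and Section 2.2, $z>0$ at the DGs implies $z>0$ at all buses, so the steady state is unique. For bounded $P$, both $w$ and $\alpha^*$ are bounded. Along a convergent sequence of loads, each limit point solves (5)–(6) with $w\ge0$, and therefore with $w>0$. Uniqueness now gives continuity. ∎

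Write $v_j^*=2V-w_j$. The last lemma is the key to the lower bounds.

**Lemma 4.** Let $M$ be universal, and let $Y$ be the Laplacian of a connected network whose buses are the terminals. Choose numbers

$$V<E/2<u_-\le u_+<E.$$

Set $\omega(u)=\bar u(E-\bar u)$, where $\bar u$ is the point of $[u_-,u_+]$ nearest to $u$. For $(u,i)\in M$, let $r=i-Yu$. Then the map

$$\Phi_j(u,i)=\frac{r_j\max\{u_j,V\}}{\omega(u_j)},\qquad j=1,\dots,m,$$

is injective on the part of $M$ where $r>0$.

(See the Appendix for the proof.)

### 3.1. Global stability with communication delay

**Theorem 1.** Under assumptions 1)–4), let the network, loads, communication graph, positive gains and constant delays be arbitrary. Every solution of (1)–(4) with all $v_j(0)<2V$ exists for all $t\ge0$, keeps all $v_j<2V$, and satisfies $(v,\alpha)\to(v^*,\alpha^*)$. Every equilibrium in this region is Lyapunov stable.

**Proof.** By (6), routing along a spanning forest gives antisymmetric numbers $\varphi_{jl}$ on the links with $\sum_l\varphi_{jl}=k_j(w_j^2-z_{ref}^2)$. Then $s_{jl}^*=\alpha_j^*-\varphi_{jl}/a_{jl}$ completes $(w,\alpha^*)$ to an equilibrium. Let tildes denote deviations from this or any other equilibrium, and define $W=W_1+W_2+W_3$ by

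$$W_1=\sum_jC_j\Big(\frac{z_j^2-w_j^2}2-w_j^2\ln\frac{z_j}{w_j}\Big),\qquad W_2=\sum_{j\le n}\frac{\tilde\alpha_j^2}{2b_j},$$

$$W_3=\frac14\sum_{j,l}a_{jl}\Big(T\tilde s_{jl}^2+\int_{t-\tau_{lj}}^t\tilde\sigma_{lj}^2\Big).$$

Each term of $W_1$ is positive for $z_j\ne w_j$, and tends to infinity as $z_j\to0$ or $z_j\to\infty$.

By (1) and (2), $C_j\dot z_j/z_j=-(F_j(z)-F_j(w))-k_j\tilde\alpha_j$. Hence

$$\dot W_1=-D(z,w)-\sum_jk_j\tilde\alpha_j(z_j^2-w_j^2).$$

By (3) and the identity $4\tilde\alpha_j(\tilde\alpha_j-\tilde s_{jl})=\tilde\sigma_{jl}^2-\tilde s_{jl}^2$,

$$\dot W_2=\sum_jk_j\tilde\alpha_j(z_j^2-w_j^2)-\frac14\sum_{j,l}a_{jl}(\tilde\sigma_{jl}^2-\tilde s_{jl}^2).$$

By (4), $\tilde\sigma_{lj}(t-\tau_{lj})=\tilde s_{jl}+T\dot s_{jl}$, so

$$\dot W_3=\frac14\sum_{j,l}a_{jl}\big(\tilde\sigma_{lj}^2-\tilde s_{jl}^2-T^2\dot s_{jl}^2\big).$$

Since $a_{jl}=a_{lj}$, the sum is

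$$\dot W=-D(z,w)-\frac{T^2}4\sum_{j,l}a_{jl}\dot s_{jl}^2\le0.\tag{8}$$

This proves stability. It also keeps $z$ in a compact subset of $(0,\infty)^N$ and bounds $\alpha$ and $s$. The solution therefore exists for all time and has bounded derivatives.

The function $D(z(t),w)$ is integrable and uniformly continuous, so it tends to zero by Barbalat's lemma. Lemma 1 gives $z\to w$. Since $\dot z$ is uniformly continuous, also $\dot z\to0$. The equation for $\dot z_j$ then gives $\tilde\alpha_j\to0$. ∎

**Remark:** The formula for $\dot W_1$ shows that the network, CPLs included, is passive from $\tilde\alpha_j$ to $-k_j(z_j^2-w_j^2)$. Because $v_j<2V$ is preserved, the theorem applies again after any load step or link failure.

**Corollary 2.** Let the loads be ideal CPLs, drawing $P_j/v_j$ for all $v_j>0$. Let $V_0<V_1\le\min_{j\le n}v_j^*$. Suppose that the load flow with all DG buses held at $V_0$ has a solution $\underline v$ with all entries at least $V$. Add to (2) a locally Lipschitz current $\ell(v_j)\ge0$ that vanishes for $v_j\ge V_1$ and tends to infinity as $v_j\downarrow V_0$. Then every solution with $\underline v_j<v_j(0)<2V$ for all $j$ satisfies $v\ge\underline v$ and $v\to v^*$, whatever the initial controller state.

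**Proof.** First use the loads in (1). The extra current adds $-\sum_{j\le n}(z_j^2-w_j^2)\ell(v_j)/z_j\le0$ to (8), so the state remains bounded. Hence $\dot v_j>0$ when a DG voltage is near $V_0$, and these voltages stay away from $V_0$. Convergence follows as before.

The equations of the other buses are cooperative, and $\underline v$ is their equilibrium when the DG voltages equal $V_0$. The comparison principle gives $v\ge\underline v$. Thus no voltage falls below $V$, and the solution is also the solution for ideal CPLs. ∎

### 3.2. Global convergence with inductive lines

Let $B$ be the incidence matrix and $f$ the vector of line currents. Let $L,R$ be the positive diagonal matrices of line inductances and resistances, so that $Y=BR^{-1}B^T$. The plant becomes

$$C\dot v=i-Bf-I(v),\qquad L\dot f=B^Tv-Rf.\tag{9}$$

Keep (2), choose $\kappa>0$, and replace (3)–(4) by

$$\alpha_j=\max\{x_j,0\},\qquad x_j=\kappa(z_j^2-z_{ref}^2)+\xi_j,\qquad k_j\dot\xi_j=\sum_la_{jl}e_{jl},\tag{10}$$

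where $e_{jl}=\alpha_l(t-\tau_{lj})-\alpha_j(t)$. The quantity

$$Q=\sum_jk_j\xi_j+\sum_{j,l}a_{jl}\int_{t-\tau_{lj}}^t\alpha_l$$

is conserved. It is zero if the controller starts with $\xi=0$ and zero messages. Let $\Gamma=\sum_jk_j+\sum_{j,l}a_{jl}\tau_{lj}$.

**Theorem 2.** Let the communication graph be connected. Suppose that some $\theta$ satisfies

$$L_e/R_e<\theta,\qquad \theta P_j<C_jV^2,\qquad \theta d_j<2k_j\tag{11}$$

at every line, bus and DG, respectively. Then, for all $\kappa>0$ and all constant delays, every solution of (2), (9), (10) with $Q=0$ converges. The limit is the unique solution of (5) with $z>0$, a common value $\alpha_j=\hat\alpha>0$, and

$$\sum_jk_j(z_j^2-z_{ref}^2)=\Gamma\hat\alpha/\kappa.\tag{12}$$

Moreover $\hat\alpha\le\alpha^*$, so the recovery error (12) is at most $\Gamma\alpha^*/\kappa$.

**Proof.** The functional below combines the mixed potential of Brayton and Moser (1964), in the form used by Belk et al. (2016), with the delay functional of Chopra and Spong (2006). Let $\Theta=LR^{-1}$ and

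$$H_1=U(z)+\frac\theta2\dot z^TC\dot z+\frac12\dot f^TL(\theta-\Theta)\dot f,$$

$$H_2=\sum_{j\le n}k_j\Big(\frac{\alpha^*z_j^2}2+\frac{\alpha_j^2-2\alpha^*x_j}{4\kappa}\Big)+\frac1{4\kappa}\sum_{j,l}a_{jl}\int_{t-\tau_{lj}}^t(\alpha_l-\alpha^*)^2.$$

Both are locally Lipschitz in time, and derivatives are taken almost everywhere. From (9),

$$Yz-I=-C\dot z-B\Theta\dot f-i,\qquad C\ddot z=B\dot f+\tfrac{d}{dt}(I-i),\qquad L\ddot f=-B^T\dot z-R\dot f.$$

The terms containing $B$ cancel in $\dot H_1$, leaving

$$\dot H_1=-\dot z^TC\dot z-\dot z^Ti+\theta\dot z^T\tfrac d{dt}(I-i)-\dot f^T(\theta R-L)\dot f.$$

Using (10), $a_{jl}=a_{lj}$ and completing squares gives

$$\dot H_2=\dot z^Ti-\frac1{4\kappa}\sum_{j,l}a_{jl}e_{jl}^2.$$

The loads satisfy $\dot z_j\,dI_j/dt\le P_j\dot z_j^2/V^2$. Further, $\alpha_j\ge0$, and $\dot\alpha_j$ equals either $0$ or $2\kappa z_j\dot z_j+\dot\xi_j$. Minimizing over $z_j\dot z_j$ and applying the Cauchy–Schwarz inequality gives

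$$\dot z_j\frac{di_j}{dt}=k_j\alpha_j\dot z_j^2+k_jz_j\dot z_j\dot\alpha_j\ge-\frac{k_j\dot\xi_j^2}{8\kappa}\ge-\frac{d_j}{8\kappa k_j}\sum_la_{jl}e_{jl}^2.$$

By (11), there is therefore $c>0$ with

$$\dot H_1+\dot H_2\le-c\big(|\dot z|^2+|\dot f|^2+|e|^2\big).$$

The matrix $Y+\alpha^*K$ is positive definite, and $\max\{x,0\}^2-2\alpha^*x\to\infty$ as $|x|\to\infty$. Hence $H_1+H_2$ is bounded below, and it bounds $z,\dot z,\dot f$ and $x$. These bound $f$ and $\xi$. The signals $\dot z,\dot f,e$ are square integrable and eventually uniformly continuous, so they tend to zero. Then $\dot x\to0$, so $\alpha_j(t)-\alpha_l(t)\to0$ on every link.

Every limit point thus satisfies (5) with a common $\hat\alpha\ge0$. Summing (5) excludes $\hat\alpha=0$. Hence $x_j=\hat\alpha$ and $z=(Y+\hat\alpha K)^{-1}I>0$, and $Q=0$ gives (12). Two solutions of (5) and (12) satisfy $D=-\Gamma(\hat\alpha-\hat\alpha')^2/\kappa$, so they coincide by Lemma 1. This proves convergence. Finally, $0\le D(z,w)=(\alpha^*-\hat\alpha)\Gamma\hat\alpha/\kappa$. ∎

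**Remark:** The capacitor bound in (11) is the one Belk et al. (2016) obtained for local stability with uncoordinated sources. Global convergence with sharing needs no additional capacitance at the load buses.

### 3.3. Sharing accuracy and voltage band

In an overloaded network, $v^*$ has entries below $V$. This does not happen when exact power sharing is feasible in a narrow band, even if that operating point is unstable under other controllers.

**Theorem 3.** Let the communication graph be connected, and let $0<\delta\le1/8$. Suppose that (1) has an equilibrium with $\varepsilon=0$ and all bus voltages in $[V,(1+\delta)V]$. Choose $v_{ref}=(1+2\delta)V$. Then the steady state of Theorem 1 satisfies

$$V\le v_j^*\le(1+4\delta)V,\qquad|v_j^*-v_l^*|\le2\delta V,\qquad\varepsilon\le13\delta^2.$$

**Proof.** Take $V=1$ and apply operations componentwise. The given equilibrium $v^\circ=1+y$, with $0\le y\le\delta$, satisfies $Yv^\circ=(\beta k-P)/v^\circ$ for some $\beta>0$. For $\mu\in[\delta,3\delta]$, define

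$$\alpha_\mu=\frac\beta{1-\mu^2},\qquad v^+=1+\mu+\frac y{1+\mu},\qquad v^-=\sqrt{(v^\circ)^2+(1+\mu)^2-(1+\delta)^2},$$

and $z^\pm=2-v^\pm>0$.

Since $Yv^+=Yv^\circ/(1+\mu)$ and $1\le v^+\le(1+\mu)v^\circ$,

$$F(z^+)\le-\frac{\beta k}{(1+\mu)v^\circ z^+}=-\frac{\beta k}{(1+y)(1-\mu^2-y)}\le-\alpha_\mu k.$$

Since $v^-$ is a convex function of $v^\circ$, we have $Yv^-\le(v^\circ/v^-)Yv^\circ=(\beta k-P)/v^-$. Together with $1\le v^-\le1+\mu$, this gives

$$F(z^-)\ge-\frac{\beta k}{v^-z^-}\ge-\alpha_\mu k.$$

Lemma 2 and $F(w)=-\alpha^*k$ yield

$$\alpha^*\le\alpha_\mu\ \Rightarrow\ v^*\le v^+<1+\mu+\delta,$$

$$\alpha^*\ge\alpha_\mu\ \Rightarrow\ v^*\ge v^-\ge1+\mu-\delta.$$

The last inequality holds because $dv^-/dv^\circ\le1$, and it is strict for $\mu>\delta$.

By (6), $1+2\delta$ lies between the smallest and largest DG voltages. This excludes both $\alpha^*\le\alpha_\delta$ and $\alpha^*\ge\alpha_{3\delta}$. Hence $\alpha^*=\alpha_\mu$ for some $\mu\in(\delta,3\delta)$, and $|v_j^*-1-\mu|\le\delta$ at every bus. By (7),

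$$\varepsilon\le\frac{4\mu\delta}{1-(\mu-\delta)^2}\le\frac{12\delta^2}{1-4\delta^2}\le13\delta^2.\qquad∎$$

### 3.4. Limits of sharing accuracy under any universal controller

The remaining question is whether another design, possibly centralized, could avoid this error.

**Theorem 4.** Let $M$ be universal and unchanged when DGs 1 and 2 are exchanged. Let $(u,i)\in M$ satisfy $V<u_2<u_1<2V$ and $i_1,i_2>0$. At each other terminal $l$, suppose that either $i_l>0$, or $i_l=0$ and $u_l<(u_1+u_2)/2$. Then

$$\frac{i_1}{i_2}\le\frac{2V-u_1}{2V-u_2},\qquad\text{and hence}\qquad\frac{p_1}{p_2}\le\frac{V^2-(u_1-V)^2}{V^2-(u_2-V)^2}<1.\tag{13}$$

With $k_1=k_2$ and one group, the controller (2)–(4) attains both bounds.

**Proof.** Suppose that (13) fails. Choose $E\in(2V,2u_2)$ so close to $2V$ that $i_1/(E-u_1)>i_2/(E-u_2)$. Set $[u_-,u_+]=[u_2,u_1]$.

Join every other terminal to both 1 and 2 by lines of one small conductance. Then $r=i-Yu>0$, and still $r_1/(E-u_1)>r_2/(E-u_2)$. Add a line between 1 and 2. As its conductance grows from zero, $r_1$ decreases and $r_2$ increases linearly. At some positive conductance,

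$$\frac{r_1}{E-u_1}=\frac{r_2}{E-u_2}>0,$$

that is, $\Phi_1=\Phi_2$. This network is symmetric in 1 and 2. Exchanging the two DGs therefore gives a different point of $M$ with $r>0$ and the same value of $\Phi$. This contradicts Lemma 4. The last assertion follows from (2) and Corollary 1. ∎

**Remark:** Under these hypotheses, exact current sharing and exact power sharing are both impossible, and (2) gives the best ratio at each pair of voltages. The case $i_l=0$ covers a monitored load bus, as in Liu et al. (2017).

The worst-case bound needs no symmetry.

**Theorem 5.** Let $m=n=2$, $k_1=k_2$ and $0<\delta\le1/8$. For every universal controller there is a two-bus network with the following properties. Exact power sharing is feasible with voltages in $[V,(1+\delta)V]$. Yet the controller's steady state has either a voltage outside $[V,3V/2]$ or a sharing error above

$$\varepsilon_0=\frac{\delta^2}{1+5\delta^2}.$$

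**Proof.** Take $V=1$. Use one line of conductance $g=2/((1+\delta)^2-1)$ and loads $P_1=x-y$, $P_2=x+y$, with $(x,y)\in\Omega=[2,4]\times[-1,1]$. For $u_1,u_2\ge1$,

$$p_1+p_2=2x+g(u_1-u_2)^2,\qquad p_1-p_2=g(u_1^2-u_2^2)-2y.\tag{14}$$

The voltages $1$ and $\sqrt{1+2|y|/g}\le1+\delta$, suitably ordered, give exact sharing. Suppose that throughout $\Omega$ the controller keeps $u_j\in[1,3/2]$ and $\varepsilon\le\varepsilon_0$. In particular, $i_1,i_2>0$.

*Step 1: signs on the boundary of $\Omega$.* Let $\bar p=\max p_j$. Since $|u_1-u_2|\le(u_1+u_2)/5$, (14) bounds the loss $g(u_1-u_2)^2$ by $(2+\varepsilon_0\bar p)/5$. Therefore

$$(2-\varepsilon_0)\bar p\le8+(2+\varepsilon_0\bar p)/5.$$

As $\varepsilon_0<1/5$, this gives $\bar p<5$ and a loss below $3/5$.

Let $h(t)=2\sqrt t-t$ and $\lambda_j=i_j/(2-u_j)=p_j/h(u_j^2)$. Since $3/4\le h(u_j^2)\le1$,

$$\lambda_1+\lambda_2<7\ \text{ at }x=2,\qquad\lambda_1+\lambda_2>7\ \text{ at }x=4.\tag{15}$$

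At $y=1$, (14) gives $g(u_1^2-u_2^2)>2-5\varepsilon_0$. Hence $u_1^2-u_2^2\ge(1+\delta_1)^2-1$ with $\delta_1=(1-5\varepsilon_0/2)\delta$. The function $h$ is concave and decreasing on $[1,\infty)$, so

$$h(u_2^2)-h(u_1^2)\ge h(1)-h\big((1+\delta_1)^2\big)=\delta_1^2>(1-5\varepsilon_0)\delta^2=\varepsilon_0.$$

Thus $h(u_1^2)/h(u_2^2)<1-\varepsilon_0\le p_1/p_2$. The same estimate with the indices exchanged holds at $y=-1$. Therefore

$$\lambda_2<\lambda_1\ \text{ at }y=1,\qquad\lambda_2>\lambda_1\ \text{ at }y=-1.\tag{16}$$

*Step 2: orientation.* The steady states $(u,i)$ depend continuously and injectively on $(x,y)$. Apply Lemma 4 to them, using an auxiliary line of conductance $\gamma\in(0,g]$. Here $r>0$, because $r_j$ is a convex combination of $i_j$ and $P_j/u_j$. Hence

$$\Psi(x,y)=(\Phi_1+\Phi_2,\ \Phi_2-\Phi_1)$$

is continuous and injective on $\Omega$. It varies continuously with $(\gamma,E,u_-,u_+)$, and these parameters range over a convex set. By homotopy invariance, the Brouwer degree of $\Psi$ at $\Psi(3,0)$ is the same for all parameters.

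For $\gamma=g$ and $u_-=u_+$, $\Psi$ is a positive multiple of $(x,y)$, so this degree is $1$. The image of the interior of $\Omega$ is connected and misses the image of the boundary. Thus, for all parameters, the degree is $1$ on the image of the interior and $0$ outside $\Psi(\Omega)$.

Now take $u_+=3/2$ and let $\gamma\to0$, $E\to2$ and $u_-\to1$. Then $\Phi\to\lambda$ uniformly. By (15)–(16), $\Psi-(7,0)$ is eventually linearly homotopic to $(x-3,-y)$ without zeros on the boundary. The degree at $(7,0)$ is then $-1$, a contradiction. ∎

In summary, consider two equally rated DGs and all networks that admit exact power sharing in $[V,(1+\delta)V]$, with $\delta\le1/8$. Among universal controllers that see only the DG terminals and keep them in $[V,3V/2]$, the best worst-case error lies between $\delta^2/(1+5\delta^2)$ and $13\delta^2$.

## 4. Numerical examples

Both examples are computed directly from the steady-state equations.

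### A. Multiple steady states under exact current sharing

Two equally rated DGs are joined to an unloaded common bus by 2 Ω cables. Each DG bus carries a 19.95 kW load. Let $V=185$ V and $v_{ref}=200$ V.

Equal currents and a common-bus voltage of 200 V are obtained at the DG voltages $(200,200)$, $(210,190)$ and $(190,210)$ V. In the second case the loads draw 95 A and 105 A, the cables carry 5 A, and each DG supplies 100 A. The controller of Liu et al. (2017), applied to these two loads, therefore has three steady states within ±5%, whatever its gains.

Under (2)–(4), all solutions starting below 370 V converge to $(200,200)$ V. The same holds for every common value of the two loads.

### B. Sharing accuracy

Take the six-DG system of Liu et al. (2017), with cable resistances $R=(2,2,1,0.5,0.5,2)$ Ω and ratings $k=(1,1,1,2,2,2)$. Let $V=190$ V. With the common bus at 200 V, (2) gives

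$$i_j/k_j=\frac{180\,\alpha}{1+\alpha k_jR_j}.$$

The value $\alpha=0.016$ S corresponds to a load of 5.03 kW and $v_{ref}=205.2$ V. The values $p_j/k_j$ range from 570.7 W to 575.0 W, so $\varepsilon=0.75\%$. The currents per unit rating differ by 4.5%. For comparison, exact current sharing at the same load has $\varepsilon=4.0\%$.

## 5. Conclusions

With ideal converters and current-limited CPLs, one distributed controller stabilizes every resistive DC microgrid from all voltages below $2V$. It needs no bound on the loads, gains or constant delays. The price is a power-sharing error of second order in the voltage band. For two interchangeable DGs no universal controller pays less, and for two DGs the second order is unavoidable even without symmetry.

The controller recovers a mean of the DG voltages rather than the voltage of a remote bus. With inductive lines, this recovery is approximate and (11) is required. Converter dynamics and limits, time-varying delays, and the gap between the constants in Theorems 3 and 5 remain open.

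## Appendix. Proof of Lemma 4

Place loads $P\in(0,\infty)^m$ on the terminals of the network $Y$. The resulting steady states are exactly the points of $M$ with $r>0$, and $P_j=r_j\max\{u_j,V\}$. By universality, these points are parametrized bijectively and continuously by $P$. It suffices to show that

$$\Phi:(0,\infty)^m\to(0,\infty)^m,\qquad\Phi_j(P)=P_j/\omega(u_j(P)),$$

is injective.

*Local injectivity.* Fix $P^0$, and let $P,P'$ be close to $P^0$ with $\Phi(P)=\Phi(P')$. Denote their steady states by $(u,i)$ and $(u',i')$. We construct one network that has both as steady states.

If $P_j=P_j'$, keep the load at terminal $j$. Otherwise $\omega(u_j)\ne\omega(u_j')$. For a small enough neighborhood of $P^0$, this forces $u_j(P^0)\in[u_-,u_+]$ and $u_j,u_j'\in(E/2,E)$.

Drop the index $j$, and label the two states at this terminal so that $P>P'$. Since $\omega$ is nonincreasing, $u<u'$, and so $r=P/u>P'/u'=r'$. Define

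$$\rho=\frac{P-P'}{r^2-r'^2}>0,\qquad\hat P=r(u-\rho r)=r'(u'-\rho r').$$

Replace the load by a line of resistance $\rho$ leading to a new bus with load $\hat P$. This branch draws $r$ at the terminal voltage $u$ and $r'$ at $u'$, provided that the new bus is above $V$ in both cases.

To check this, note that $\omega(u)/(u(E-u))$ is nondecreasing on $(E/2,E)$. The equality $ru/\omega(u)=r'u'/\omega(u')$ therefore gives $r/(E-u)\le r'/(E-u')$. Equivalently, $r(u'-u)/(r-r')\ge E-u$. Hence

$$u-\rho r=\frac{r'}{r+r'}\Big(u+\frac{r(u'-u)}{r-r'}\Big)\ge\frac{Er'}{r+r'}.$$

As $P,P'\to P^0$, the right side tends to $E/2>V$. Also $u'-\rho r'=\hat P/r'>\hat P/r=u-\rho r$. So both voltages exceed $V$ in a small enough neighborhood.

After all replacements, $(u,i)$ and $(u',i')$ are terminal values of steady states on the same network. By universality they coincide, so $P=P'$.

*Global injectivity.* By invariance of domain, the continuous and locally injective map $\Phi$ is a local homeomorphism. The function $\omega$ lies between two positive constants. In logarithmic coordinates, $\Phi$ is therefore at bounded distance from the identity of $\mathbb R^m$, so it is proper. A proper local homeomorphism of $\mathbb R^m$ into itself is a homeomorphism (Banach & Mazur, 1934). ∎
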